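# Long-term Causal Inference under Persistent Confounding: Minimax Rates via Chebyshev Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-term dose-response curves can be estimated by reweighting observational data until their short-term outcomes match those of an experiment. This relies on latent unconfoundedness, which generally fails when the short-term outcomes are noisy and the confounder also affects the long-term outcome. We determine how accurately the long-term Heterogeneous Dose-Response Curve (HDRC) can then be learned. Each unit generates $t$ short-term outcomes from its own unknown, uniformly ergodic hidden Markov process, and confounding acts through the unobserved long-run mean of that process. Selection and outcome have smoothness $\alpha$ and $\beta$ in this mean. First, we show that alignment leaves a bias of order $t^{-(\alpha\wedge1+\beta\wedge1)/2}$. Second, we show that the same data determine the HDRC up to the much smaller error $t^{-(\alpha+\beta)}$. This order is sharp, and no nonnegative weights attain it. Finally, when the smaller dataset has $n$ units, we prove that the minimax error is $(t\min\{t,\log n\})^{-(\alpha+\beta)/2}$ for $t$ up to an explicit power of $n$. The optimal weights come from a Chebyshev recurrence driven by the outcome sequence. They require neither a completeness condition nor a likelihood.

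## 1 Introduction

Experiments often end before the outcome of interest occurs. Observational records contain that outcome, but their treatments are confounded. Combining the two sources is therefore a central problem in long-term causal inference.

Athey, Chetty and Imbens [2] solve this problem under *latent unconfoundedness*: treatment is as good as random given the covariates and the potential short-term outcomes. Yang et al. [1] use this assumption to identify the long-term HDRC of a continuous treatment. They align the short-term outcomes of the two datasets with optimal transport (OT) weights. Proximal methods [4, 5] allow a *persistent* confounder, one that also affects the long-term outcome directly. In exchange, they require conditionally independent proxies and a completeness condition.

Both sets of assumptions can fail in the training example of [1]. There, aptitude drives training hours, test scores and later income. Finitely many scores measure aptitude with error, so conditioning on them leaves some confounding. Discrete scores cannot be complete for a continuous aptitude. Hidden states such as fatigue also make the errors serially dependent. Still, each additional score carries information about aptitude. How much confounding can $t$ scores remove, and does alignment remove as much as possible?

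Answering this question presents two challenges. First, $t$ scores locate an individual's aptitude only to within $t^{-1/2}$. Second, correcting for this noise appears to require its distribution, which is unknown and differs between units.

We address the first challenge by estimating polynomials of the latent mean, which resolve distances of order $1/t$ at the population level. We address the second by extrapolating over the gaps between the observations that enter each polynomial. The resulting estimator attains the minimax rate
$$
\big(t\cdot\min\{t,\log n\}\big)^{-(\alpha+\beta)/2}
$$
for $t$ up to a power of $n$. For example, with $\alpha=\beta=2$ and unlimited data, alignment has error $t^{-1}$ while the optimal error is $t^{-4}$.

We make three contributions. *First*, we find the exact order of the alignment bias and prove a lower bound for all nonnegative weights (Theorems 1 and 2). *Second*, we construct nearly unbiased estimators of polynomials, of degree proportional to $t$, in the stationary mean of an unknown hidden Markov process (Theorem 3). *Finally*, we derive matching minimax bounds for the HDRC (Theorems 4 and 5). For equal and sufficiently high smoothness, they cover all $n$ and $t$.

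## 2 Related Work

**Long-term Causal Inference.** Efficiency theory under latent unconfoundedness is developed in [3], and heterogeneous long-term effects are studied in [1, 7, 8]. The closest work on persistent confounding is by Imbens, Kallus, Mao and Wang [5], who use different time segments as proxies. Ghassami et al. [4] give equi-confounding and proximal approaches, and Kawato [6] studies what the experiment should measure. These works give conditions for point identification. Point identification fails in our model, and we quantify by how much. Our model does not contain that of [5], which permits time-inhomogeneous dynamics. We borrow from [5] the use of two time segments. The product form of our bias is familiar from doubly robust estimation [9].

**Panel Data with Latent Heterogeneity.** A bias of order $1/t$ is the classical incidental parameter problem. Jackknife methods remove a fixed number of terms from its expansion [10, 11], including under heterogeneous dynamics [12]. Higher-order corrections and rapidly shrinking identified sets are known when the conditional likelihood is parametric [13, 14, 15]. Feng [16] adjusts for latent confounders through many noisy measurements. We leave the likelihood unknown, let the order of correction grow linearly in $t$, and prove optimality.

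**Polynomial Methods.** Tian, Kong and Valiant [17] and Vinayak et al. [18] estimate the distribution of the biases of $n$ coins, each tossed independently $t$ times. They obtain the Wasserstein rate $\max\{1/t,1/\sqrt{t\log n}\}$. Their upper bounds use the binomial likelihood. We show that this resolution survives unknown hidden dynamics, and our lower bound follows their moment-matching approach. Our extrapolation combines Smolyak's formula [19] with the telescoping idea of Glynn and Rhee [20]. Sherstov [21] uses a related total-degree truncation to make polynomials robust without a logarithmic loss.

## 3 Preliminary

### 3.1 Alignment Weighting

Let $A$ be a continuous treatment, $X$ the covariates, and $Z=(X,A)\in[0,1]^p$. The short-term outcomes are $S=(S_1,\dots,S_t)$ with $S_l\in[-\frac12,\frac12]^d$. The long-term outcome is $Y\in[-1,1]$.

We have $n_o$ observational units ($G=o$) recording $(Z,S,Y)$ and $n_e$ experimental units ($G=e$) recording $(Z,S)$. The two samples are independent and each is i.i.d. Put $n=\min\{n_o,n_e\}\ge3$. The target is
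$$
\mu(z)=\mathbb E[Y(a)\mid X=x],\qquad z=(x,a).
$$

The weights of [1] aim to equate the law of $S$ given $Z$ across the datasets. When they do so exactly, the weighted regression equals
$$
\mu^{\rm al}(z)=\mathbb E\big[\,\mathbb E[Y\mid Z,S,G=o]\ \big|\ Z=z,G=e\big].
$$
Under latent unconfoundedness, $\mu^{\rm al}=\mu$. We do not make that assumption.

### 3.2 Long-term HDRC under Persistent Confounding

Let $U$ be an unobserved confounder of arbitrary dimension. All conditional laws below are specified for every $z$ and are jointly measurable.

**Assumption 1 (Identification Assumptions).**

- **B1 [Consistency]** The observed outcomes are the potential outcomes at the received dose.
- **B2 [Forgetting dynamics]** Given $(Z,G,U)$, hidden states $H_0,\dots,H_t$ form a time-homogeneous Markov chain with kernel $K=K_{Z,U}$, and $S_l=g_{Z,U}(H_l)$. The state space and initial law are arbitrary. The kernel has a stationary law $\nu=\nu_{Z,U}$, and for fixed $\kappa\ge1$ and $\rho\in(0,1)$,
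$$\|K^\ell f-\nu f\|_\infty\le\kappa\rho^\ell\|f\|_\infty\quad\text{for all bounded }f\text{ and all }\ell\ge1.$$
- **B3 [Long-term outcome]** $\mathbb E[Y\mid Z,U,H_0,\dots,H_t,G=o]$ is a function of $(Z,U,H_t)$.

Define the unit's *level* at dose $a$ as $\theta(a)=\int g_{(X,a),U}\,d\nu_{(X,a),U}$, and write $\theta=\theta(A)$.

- **B4 [Valid experiment]** $A\perp\theta(a)\mid X,G=e$, and $G\perp(\theta(a),Y(a))\mid X$.
- **B5 [Unconfoundedness given the level]** $A\perp Y(a)\mid X,\theta(a),G=o$.

B2 allows measurement noise, feedback between outcomes, hidden time-varying states and confounded initial conditions. Both $K$ and $g$ are unknown and vary freely across units. B3 lets $U$ affect $Y$ directly, and lets short-term outcomes affect $Y$ through the state.

B5 holds if $A\perp Y(a)\mid X,U,G=o$ and distinct values of $U$ have distinct levels. In the example, aptitude must be reflected in a participant's *expected* scores. The realized scores need not reveal it.

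Let $\Lambda_z$ be the observational law of $\theta$ given $Z=z$. We assume that the experimental law has a density $r_z$ with respect to $\Lambda_z$. Put $m_z(\theta)=\mathbb E[Y\mid Z=z,\theta,G=o]$. By B1, B4 and B5,
$$
\mu(z)=\int r_z\,m_z\,d\Lambda_z. \tag{1}
$$
This is not an identification formula, because $\theta$ is never observed.

For $\beta>0$, let $C^\beta$ be the usual Hölder space on $[-1,1]^d$, with derivatives of order $\lceil\beta\rceil-1$ that are Hölder of exponent $\beta-\lceil\beta\rceil+1$. Let $C^0$ be the bounded measurable functions with the supremum norm.

**Assumption 2 (Regularity).** Fix $\alpha\ge0$, $\beta>0$, $\gamma\in(0,1]$ and $L>1$.

- **B6** The functions $r_z$ and $m_z$ have extensions with $\|r_z\|_{C^\alpha}\le L$ and $\|m_z\|_{C^\beta}\le L$.
- **B7** The measures $\Lambda_z$, $r_z\Lambda_z$ and $m_z\Lambda_z$ are $\gamma$-Hölder in $z$ in total variation, with constant $L$. In both datasets, $Z$ has density at least $1/L$.

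The law $\Lambda_z$ need not have a density. For $\alpha=0$, B6 only asks for bounded overlap.

Let $\mathcal M$ be the class of models satisfying both assumptions. The minimax root mean integrated squared error is
$$
\mathcal R=\inf_{\hat\mu}\sup_{\mathcal M}\Big(\mathbb E\int_{[0,1]^p}(\hat\mu-\mu)^2\,dz\Big)^{1/2}.
$$
Write $\eta_n=n^{-\gamma/(2\gamma+p)}$. We allow $n=\infty$, meaning that both data distributions are known and $\eta_n=0$. Constants $c,C>0$ depend only on fixed parameters, never on $t$, $n_o$ or $n_e$.

## 4 Proposed Method

Section 4.1 shows what alignment achieves. Section 4.2 constructs features that improve on it, and Section 4.3 states the minimax rate.

### 4.1 Residual Bias of Alignment

**Theorem 1.** Let $\Delta_t=t^{-(\alpha\wedge1+\beta\wedge1)/2}$. Consider the models in $\mathcal M$ with two further properties. The law of $S$ given $(Z,\theta)$ is the same in both datasets, and $\theta\mapsto\mathbb E[Y\mid Z,S,\theta,G=o]$ has $C^\beta$ norm at most $L$.

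1. Every such model has $|\mu^{\rm al}(z)-\mu(z)|\le C\Delta_t$.
2. Some such model has $|\mu^{\rm al}(z)-\mu(z)|\ge c\Delta_t$ for all $z$.
3. If B3 is dropped, part 1 still holds. There are then two models with identical data distributions whose HDRCs differ everywhere by at least $c\Delta_t$.

See Appendix A.2 for the proof. Alignment therefore removes persistent confounding as $t$ grows. It is rate-optimal if $Y$ may depend arbitrarily on the whole history. However, its worst-case bias never falls below order $1/t$, however smooth the model is.

Changing the transport cost or the regularizer can help only so much.

**Theorem 2.** For all sufficiently large $t$, some model in $\mathcal M$ satisfies, for every $z$,
$$
\mu(z)-\max_s\mathbb E[Y\mid Z=z,S=s,G=o]\ \ge\ c\,(t\log t)^{-(\alpha+\beta)/2}.
$$
Hence every weight $w(Z,S)\ge0$ with $\mathbb E[w\mid Z,G=o]=1$ incurs at least this bias.

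See Appendix A.3 for the proof. To go below this bound, we must allow signed weights.

### 4.2 Chebyshev Features for the Unobserved Level

For $y\in\mathbb R$, let
$$
M(y)=\begin{pmatrix}2y&-1\\1&0\end{pmatrix}.
$$
The top-left entry of $M(y)^k$ is the Chebyshev polynomial of the second kind, $\psi_k(y)$. For $j\in\mathbb N_0^d$, put $|j|=\sum_i j_i$ and $\psi_j(\theta)=\prod_i\psi_{j_i}(\theta_i)$. These polynomials are orthonormal under the product semicircle law on $[-1,1]^d$. On $[-\frac12,\frac12]^d$ they are bounded by $(2/\sqrt3)^d$.

For $y\in\mathbb R^d$, let $M_i(y)$ act on $(\mathbb R^2)^{\otimes d}$ as $M(y_i)$ on the $i$-th factor. Let $v_0=((1,0)^\top)^{\otimes d}$. Given $j$ with $N=|j|\ge1$, fix a list $i_1,\dots,i_N$ containing each $i$ exactly $j_i$ times. Then
$$
\psi_j(\theta)=v_0^\top M_{i_1}(\theta)\cdots M_{i_N}(\theta)\,v_0. \tag{2}
$$

**The First Challenge.** Substituting one estimate of $\theta$ into all factors of (2) creates bias. Each factor is affine, however, so we can give each its own estimate. Set
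$$
b=\lfloor t/(12N)\rfloor,\qquad D=\lfloor N/b^2\rfloor .
$$
For $\ell\in\mathbb N_0^N$, start at time $0$ and repeat the following for $k=1,\dots,N$: skip $b(1+\ell_k)$ periods, then let $\bar S_k$ be the average of the next $b$ outcomes. Define
$$
F_j(\ell)=v_0^\top M_{i_1}(\bar S_1)\cdots M_{i_N}(\bar S_N)\,v_0 .
$$
For conditionally i.i.d. outcomes, $F_j(0)$ is unbiased for $\psi_j(\theta)$.

**The Second Challenge.** Under B2 the blocks are dependent. When $N$ is proportional to $t$, the gaps have bounded length and the dependence does not vanish. We remove its effect by extrapolating to infinite gaps.

**Definition 1.** Let $\Psi_0=1$. For $1\le|j|\le t/24$, let
$$
\Psi_j=\sum_{|\ell|\le D}(-1)^{D-|\ell|}\binom{N-1}{D-|\ell|}F_j(\ell). \tag{3}
$$
With $q=\lfloor t/4\rfloor$, let $\Psi'_j$ be the same statistic started at time $2q$.

Since $b(2N+D)\le3bN\le q$, these statistics use only the periods $(0,q]$ and $(2q,3q]$. The position of block $k$ depends only on $k$ and $\ell_1+\dots+\ell_k$. Dynamic programming therefore evaluates (3) in time polynomial in $t$.

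**Theorem 3.** Suppose B2 and B3 hold, and let $\mathbb E_U$ denote expectation given $(Z,G,U)$. There are $c_0,C_0,c,C>0$ such that, with $\varepsilon_t=\exp(-ct^{1/3})$, all $|j|,|j'|\le c_0t$ satisfy
$$
\begin{aligned}
|\mathbb E_U\Psi_j-\psi_j(\theta)|&\le C\varepsilon_t,\\
|\mathbb E_U[\Psi_j\Psi'_{j'}]-\psi_j(\theta)\psi_{j'}(\theta)|&\le C\varepsilon_t,\\
|\mathbb E_U[Y\Psi_j]-\mathbb E_U[Y]\,\psi_j(\theta)|&\le C\varepsilon_t\quad\text{on }G=o,
\end{aligned}\tag{4}
$$
and
$$
(\mathbb E_U|\Psi_j|^8)^{1/8}+(\mathbb E_U|\Psi'_j|^8)^{1/8}\le C\exp(C_0|j|^2/t). \tag{5}
$$

See Appendix A.4 for the proof. By (4), degrees up to order $t$ are accessible. By (5), a sample of size $n$ can afford degrees up to order $\sqrt{t\log n}$.

### 4.3 Minimax Bound on Long-term HDRC

Our main result shows that these two limits are intrinsic.

**Theorem 4.** For all $t$, $n_o$ and $n_e$,
$$
\mathcal R\ \ge\ c\Big\{\eta_n+\big(t\min\{t,\log n\}\big)^{-(\alpha+\beta)/2}\Big\}.
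$$
The reverse inequality holds, with another constant, in each of the following cases:

1. $t\le\eta_n^{-\tau}$ for a fixed $0<\tau<1/\max\{\alpha,\beta,d/2\}$. This includes every $t$ when $n=\infty$.
2. $\alpha=\beta>d/2$, with no restriction on $t$ or $n$.

In particular, two models in $\mathcal M$ with the same data distributions have HDRCs within $Ct^{-(\alpha+\beta)}$ almost everywhere. Some such pair differs everywhere by at least $ct^{-(\alpha+\beta)}$.

See Appendix A.5 for the proof.

**Remark 1.** The lower bound uses independent coin tosses. Unknown hidden dynamics therefore cost only a constant factor.

**Remark 2.** The lower bound $\eta_n$ holds even if $\theta$ is observed. In case 2, this oracle rate is attainable exactly when $t\gtrsim\eta_n^{-1/\beta}/\log n$. By Theorem 1, alignment needs $t\gtrsim\eta_n^{-1/(\beta\wedge1)}$.

## 5 Estimator Architecture

The estimator has three modules.

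**Feature Module.** Choose $1\le J\le c_0t$ and a fixed $s>d/2$ with $s\notin\{\alpha,\beta\}$. Put $\omega_j=(1+|j|)^{-s}$. For each unit, compute
$$
\Phi=(\omega_j\Psi_j)_{|j|\le J},\qquad \Phi'=(\omega_j\Psi'_j)_{|j|\le J}.
$$

**Moment Module.** At a point $z$, retain the units with $\|Z-z\|_\infty\le h$, where $h=n^{-1/(2\gamma+p)}$. Compute:

- $\hat f_e$, the experimental average of $\Phi$;
- $\hat f_o$, the observational average of $Y\Phi$;
- $\hat\Gamma$, the observational average of $\Phi\Phi'^\top$, projected in Frobenius norm onto the symmetric positive semidefinite matrices.

Empty averages are zero. When $n=\infty$, conditional expectations replace the averages.

**Weight Module.** Set
$$
V=\sum_{|j|\le J}\omega_j^2e^{2C_0|j|^2/t},\qquad\lambda=V\eta_n+\varepsilon_t,\qquad
\hat\mu(z)=\hat f_e^\top(\hat\Gamma+\lambda I)^{-1}\hat f_o .
$$
Thus $\hat\mu(z)$ is a local average of $w_iY_i$, with signed weights $w_i=\hat f_e^\top(\hat\Gamma+\lambda I)^{-1}\Phi_i$. These weights do not use the long-term outcomes.

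**Theorem 5.** For every model in $\mathcal M$ and every $z$,
$$
\big(\mathbb E|\hat\mu(z)-\mu(z)|^2\big)^{1/2}\le C\big(J^{-\alpha}+\sqrt\lambda\,J^{(s-\alpha)_+}\big)\big(J^{-\beta}+\sqrt\lambda\,J^{(s-\beta)_+}\big).
$$

See Appendix A.6 for the proof.

## 6 Conclusion

We have determined how much persistent confounding a short-term experiment can remove when outcomes fluctuate around a latent level. Alignment removes it slowly, with a worst-case bias of order at least $1/t$. Signed Chebyshev weights reach the identification limit $t^{-(\alpha+\beta)}$ and the finite-sample minimax rate, without a model for the dynamics.

The results concern orders of magnitude. We have not optimized the constants or tested the estimator on short panels, and its tuning uses the smoothness and mixing parameters. The exact rate for large $t$ outside the two cases of Theorem 4 remains open, as does the rate under time-inhomogeneous dynamics.

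## A Proof Details

### A.1 Auxiliary Lemmas

**Lemma 1.** Condition on $(Z,G,U)$ and on the chain up to some time. Let $\bar S$ be an average of $b$ consecutive later outcomes. Then $|\mathbb E\bar S-\theta|\le C/b$ and $\mathbb E|\bar S-\theta|^2\le C/b$.

*Proof.* B2 gives $|\mathbb E[S_{l'}-\theta\mid H_l]|\le C\rho^{l'-l}$ for $l'\ge l$. Hence $|\mathbb E\langle S_l-\theta,S_{l'}-\theta\rangle|\le C\rho^{|l-l'|}$. Sum these geometric bounds. ∎

All lower bounds use *coin models*. Let $\Lambda$ be a finitely supported law on $[-1,1]$. Let $\int r_z\,d\Lambda=1$, with $|r_z-1|\le\frac13$ and $|m_z|\le1$ on the support. In the corresponding coin model:

- $Z$ is uniform in both datasets, and $\theta=(\vartheta/2,0,\dots,0)$;
- given $Z=z$, the law of $\vartheta$ is $\Lambda$ in the observational data and $r_z\Lambda$ in the experiment;
- given $(Z,\vartheta)$, the $H_l$ and $Y$ are independent signs with means $\vartheta$ and $m_z(\vartheta)$, and $S_l=(H_l/2,0,\dots,0)$.

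Write $P_\vartheta$ for the law of $(H_1,\dots,H_t)$ given $\vartheta$.

**Lemma 2.** Every coin model arises from a causal model satisfying Assumption 1.

*Proof.* Let $X$ and $U=(U_1,U_2)\in[0,1)^2$ be independent and uniform in both groups. In the experiment, let $A$ be uniform and independent of them.

Call $(u_1,a)$ *favored* if the fractional part of $u_1+a$ is below $\frac12$. In the observational data, give $A$ conditional density $\frac32$ at favored pairs and $\frac12$ elsewhere. Then $A$ is marginally uniform. The pair $(U_1,a)$ is favored with probability $\frac12$ in the population, and with probability $\frac34$ given $A=a$.

Let $\vartheta(a)$ be the $U_2$-quantile of $(2-r_z)\Lambda$ at favored pairs, and of $(3r_z-2)\Lambda$ otherwise. Both are probability measures. The required laws follow from
$$
\tfrac34(2-r_z)+\tfrac14(3r_z-2)=1,\qquad \tfrac12(2-r_z)+\tfrac12(3r_z-2)=r_z .
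$$
Generate the potential outcomes from $(z,\vartheta(a))$ with independent noise. The chain reaches stationarity in one step, and B1–B5 hold by construction. ∎

**Lemma 3.** Let $1\le k\le t+1$, $\delta=1/(10\sqrt{tk})$ and $\xi(\vartheta)=\cos(\pi\vartheta/\delta)$. Let $\Lambda^{(k)}$ put mass $2^{-k}\binom ki$ at $i\delta$ for $0\le i\le k$. Then $\int\xi\,d\Lambda^{(k)}=0$ and $\int\xi^2d\Lambda^{(k)}=1$. The signed measure $\sigma=\int\xi(\vartheta)P_\vartheta\,d\Lambda^{(k)}$ satisfies $\|\sigma\|_1\le4^{-k}$, and $\sigma=0$ if $k=t+1$.

*Proof.* We have $\xi(i\delta)=(-1)^i$. A $k$-th finite difference annihilates polynomials of degree below $k$, so $\int\xi\vartheta^l\,d\Lambda^{(k)}=0$ for $l<k$.

The density of $P_\vartheta$ relative to $P_0$ is $\prod_l(1+\vartheta H_l)$. Cauchy–Schwarz and Parseval's identity give
$$
\|\sigma\|_1^2\le\sum_{l=k}^t\binom tl(k\delta)^{2l}\le\sum_{l\ge k}(etk\delta^2)^l\le2(e/100)^k\le16^{-k}.
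$$
The first sum is empty when $k=t+1$. ∎

Below, $c_*>0$ is a sufficiently small constant. For each fixed $\alpha\ge0$, the functions $\delta^\alpha\xi$ have $C^\alpha$ norms bounded uniformly in $\delta\le1$. Thus $r=1\pm c_*\delta^\alpha\xi$ and $m=\pm c_*\delta^\beta\xi$ satisfy B6. Coin models that do not depend on $z$ also satisfy B7.

### A.2 Proof of Theorem 1

*Part 1.* Take expectations under the observational law given $Z=z$, and write $\tilde m(S,\theta)=\mathbb E[Y\mid S,\theta]$. The experimental law of $(\theta,S)$ has density $r(\theta)$ with respect to this law. Therefore $\mu=\mathbb E[rY]$ and $\mu^{\rm al}=\mathbb E[r\,\mathbb E(Y\mid S)]$, so
$$
\mu-\mu^{\rm al}=\mathbb E\,\mathrm{Cov}\big(r(\theta),\tilde m(S,\theta)\mid S\big). \tag{6}
$$
Let $\bar S$ be the average of all $t$ outcomes. Conditional expectation minimizes squared error. By Cauchy–Schwarz, the absolute value of (6) is at most
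$$
\|r(\theta)-r(\bar S)\|_2\,\|\tilde m(S,\theta)-\tilde m(S,\bar S)\|_2 .
$$
Lemma 1, the Hölder conditions and Jensen's inequality bound this by $C\Delta_t$. We have not used B3.

*Part 2.* Take the coin model with $\Lambda$ uniform on $\{-\delta,\delta\}$, where $\delta=1/(2\sqrt t)$. With $\chi=\vartheta/\delta$, put
$$
r=1+c_*\delta^{\alpha\wedge1}\chi,\qquad m=c_*\delta^{\beta\wedge1}\chi .
$$
To verify B6, extend $\chi$ by $\sin(\pi\vartheta/(2\delta))$ when the smoothness is at most one, and linearly otherwise. By (6), the bias equals $c_*^2\delta^{\alpha\wedge1+\beta\wedge1}\,\mathbb E\,\mathrm{Var}(\chi\mid S)$. Comparing both $P_\delta$ and $P_{-\delta}$ with $P_0$ in chi-squared divergence gives
$$
\mathbb E\,\mathrm{Var}(\chi\mid S)\ge1-\mathrm{TV}(P_\delta,P_{-\delta})\ge1-\sqrt{(1+\delta^2)^t-1}\ge0.4 .
$$

*Part 3.* Modify this model so that the sign $Y$ has conditional mean $\pm\{m(\vartheta)-\mathbb E[m\mid S]\}$ given $(\vartheta,S)$. Under either choice, $\mathbb E[Y\mid S]=0$, so the data distributions coincide.

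By symmetry, $\mathbb E[Y\mid\vartheta]$ is a bounded multiple of $m$ on the support. All assumptions except B3 therefore still hold for small $c_*$. By (6), the two HDRCs are plus and minus the bias from part 2. ∎

### A.3 Proof of Theorem 2

Apply Lemma 3 with $k=\lceil(\alpha+2)\log t\rceil$. Let $\Lambda'$ be uniform on the zeros of $\xi$ in $[-1,1]$, and put $\Lambda=\frac12(\Lambda^{(k)}+\Lambda')$. The zeros are spaced $\delta$ apart, and each has $\Lambda$-mass at least $\delta/6$.

Take $r=1+c_*\delta^\alpha\xi$ and $m=c_*\delta^\beta\xi$. Then
$$
\mu=\tfrac12c_*^2\delta^{\alpha+\beta},\qquad\mathbb E[Y\mid S]=c_*\delta^\beta\,\mathbb E[\xi\mid S].
$$
It suffices to show that $\max_s|\mathbb E[\xi\mid S=s]|=o(\delta^\alpha)$. The posterior depends only on $\bar H=t^{-1}\sum_{l=1}^tH_l$.

Suppose first that $|\bar H|\le\frac12$. Choose a zero $\vartheta$ within $\delta$ of $\bar H$. The Kullback–Leibler divergence from a sign with mean $\bar H$ to one with mean $\vartheta$ is at most $2\delta^2$. By the method of types, $P_\vartheta$ gives this value of $\bar H$ probability at least $(t+1)^{-1}e^{-2t\delta^2}\ge c/t$. Its marginal probability is thus at least $c\delta/t$. Lemma 3 yields
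$$
|\mathbb E[\xi\mid S]|\le C\,4^{-k}t/\delta=o(\delta^\alpha).
$$

Suppose next that $\bar H>\frac12$. At the atoms of $\Lambda^{(k)}$, the log-likelihood per period relative to $P_0$ is at most $k\delta=o(1)$. At the zero nearest $\frac12$, it is at least
$$
\tfrac34\log\tfrac32+\tfrac14\log\tfrac12-o(1)\ge0.13-o(1).
$$
Since $\xi$ vanishes on the support of $\Lambda'$, we obtain $|\mathbb E[\xi\mid S]|\le C\delta^{-1}e^{-t/10}=o(\delta^\alpha)$. The case $\bar H<-\frac12$ is the same, using the zero nearest $-\frac12$. ∎

### A.4 Proof of Theorem 3

Condition on $(Z,G,U)$ throughout. The bounds in Steps 2 and 3 are uniform in the starting state, so they also apply to $\Psi'_j$. They are trivial for $j=0$, so let $N=|j|\ge1$. Taking $c_0$ small makes $b$ exceed any fixed constant, and also gives $b\ge t/(24N)$.

**Step 1: an invariant norm.** Direct substitution shows that $M(y)$ preserves the quadratic form $v_1^2-2yv_1v_2+v_2^2$. For $|y|\le\frac12$, the eigenvalues of this form lie in $[\frac12,\frac32]$.

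The tensor product of these forms at $y=\theta_1,\dots,\theta_d$ defines a Euclidean norm $|\cdot|_\theta$. It is uniformly equivalent to the standard norm, and every $M_i(\theta)$ preserves it. Every $M_i(\theta)^\top$ preserves the dual Euclidean norm $|\cdot|_*$.

**Step 2: moments.** Fix $\ell$ and define $v_k=M_{i_k}(\bar S_k)^\top v_{k-1}$, so that $F_j(\ell)=v_N^\top v_0$. Let $\delta_k$ be coordinate $i_k$ of $\bar S_k-\theta$. Since $M$ is affine, Step 1 gives
$$
|v_k|_*^2=|v_{k-1}|_*^2\,(1+a_k\delta_k+a_k'\delta_k^2).
$$
Here $|a_k|,|a'_k|\le C$, and both are determined by the chain up to the end of block $k-1$.

As $|\delta_k|\le1$, the fourth power of the bracket is at most $1+4a_k\delta_k+C\delta_k^2$. By Lemma 1, its conditional expectation is at most $1+C/b$. Iterating,
$$
\mathbb E|F_j(\ell)|^8\le Ce^{CN/b}.
$$

The absolute values of the coefficients in (3) sum to the coefficient of $\zeta^D$ in $(1+\zeta)^{N-1}(1-\zeta)^{-N}$. This series has nonnegative coefficients. Evaluating it at $\zeta=1/b\le\frac12$ bounds that coefficient by
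$$
b^De^{3N/b}\le e^{4N/b}.
$$
Minkowski's inequality and $N/b\le24N^2/t$ prove (5). The constant $C_0$ does not depend on $c_0\le1/24$.

**Step 3: bias.** Extend the chain indefinitely. Consider bounded functions $f$ from the state space to $(\mathbb R^2)^{\otimes d}$, with norm $\sup_x|f(x)|_\theta$. Define $\Pi f=\nu f$ and
$$
(B_if)(x)=\mathbb E\Big[M_i\Big(\tfrac1b\sum_{l=1}^bS_l\Big)f(H_b)\ \Big|\ H_0=x\Big].
$$
We have $\|B_i\|\le C_1$ for some constant $C_1\ge1$. A stationary block has mean $\theta$, so
$$
\Pi B_i\Pi=M_i(\theta)\Pi. \tag{7}
$$

Put $\epsilon=\rho^b$, which we may assume is at most $\frac14$. Applying B2 to scalar projections gives $\|K^{bl}-\Pi\|\le\kappa\epsilon^l$ for $l\ge1$. For $|\zeta|<1$, define
$$
R(\zeta)=(1-\zeta)\sum_{l\ge0}\zeta^lK^{b(l+1)}=\Pi+(1-\zeta)\sum_{l\ge0}\zeta^l\big(K^{b(l+1)}-\Pi\big).
$$
On the complexified space, the second expression extends analytically to $|\zeta|<1/\epsilon$. It gives $R(1)=\Pi$, and $\|R(\zeta)-\Pi\|\le4\kappa\sqrt\epsilon$ on the circle $|\zeta|=\epsilon^{-1/2}$.

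Fix a starting state $x$. Regard $v_0$ as a constant function, and set
$$
Q(\zeta)=v_0^\top\big[R(\zeta)B_{i_1}\cdots R(\zeta)B_{i_N}v_0\big](x)=\sum_{k\ge0}Q_k\zeta^k .
$$
By (2) and (7), $Q(1)=\psi_j(\theta)$. For $|\zeta|<1$, the Markov property gives
$$
Q(\zeta)=(1-\zeta)^N\sum_{\ell}\zeta^{|\ell|}\,\mathbb E[F_j(\ell)\mid H_0=x].
$$
By (3), $\mathbb E[\Psi_j\mid H_0=x]$ is the coefficient of $\zeta^D$ in $Q(\zeta)/(1-\zeta)$. It therefore equals $\sum_{k\le D}Q_k$. It remains to bound the tail of this series.

In the product defining $Q$, expand each $R$ as $\Pi+(R-\Pi)$. By (7), any consecutive run of factors $\Pi B_i$ equals an isometry times a single such factor. A run thus has norm at most $C_1$, regardless of its length. A term containing $k$ factors $(R-\Pi)B_i$ has at most $k+1$ runs. Consequently, on the circle,
$$
|Q(\zeta)|\le C\big(1+4\kappa C_1^2\sqrt\epsilon\big)^N\le Ce^{CN\sqrt\epsilon}.
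$$
Cauchy's estimate and $N\le b^2(D+1)$ now give
$$
\sum_{k>D}|Q_k|\le C\exp\Big\{(D+1)\Big(Cb^2\rho^{b/2}-\tfrac b2\log\tfrac1\rho\Big)\Big\}\le Ce^{-cb(D+1)},
$$
provided $b$ exceeds a fixed constant. Finally,
$$
b(D+1)\ge\max\{b,N/b\}\ge(bN)^{1/3}\ge(t/24)^{1/3}.
$$
This proves the first line of (4), uniformly in $x$.

**Step 4: products.** Let $\phi(x)=\mathbb E[\Psi'_{j'}\mid H_{2q}=x]$. Step 3 gives $\|\phi-\psi_{j'}(\theta)\|_\infty\le C\varepsilon_t$, so $\phi$ is bounded by a constant. Since $\Psi_j$ is determined by time $q$,
$$
\mathbb E_U[\Psi_j\Psi'_{j'}]=\mathbb E_U[\Psi_j\,K^q\phi(H_q)]=(\mathbb E_U\Psi_j)\,\nu\phi+O\big(\rho^q\,\mathbb E_U|\Psi_j|\big).
$$
Decrease $c_0$ so that $C_0c_0^2\le\frac18\log\frac1\rho$. By (5), the remainder is then $O(\rho^{t/8})$. This proves the second line of (4).

By B3, the conditional mean of $Y$ given $H_0,\dots,H_q$ is $K^{t-q}y(H_q)$ for some function $|y|\le1$. Both this quantity and $\mathbb E_UY$ equal $\nu y+O(\rho^q)$. The same argument proves the third line. ∎

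### A.5 Proof of Theorem 4

**Lower bound from confounding.** Apply Lemma 3 with $k=\min\{t+1,\lceil\log n\rceil+1\}$. Take the coin model
$$
\Lambda=\Lambda^{(k)},\qquad r=1+c_*\delta^\alpha\xi,\qquad m=c_*\delta^\beta\xi .
$$
Its HDRC is the constant $c_*^2\delta^{\alpha+\beta}$.

If $n=n_e$, form a second model by reversing the sign of $r-1$. Otherwise, reverse the sign of $m$. In both cases the HDRC changes sign, and only the law of the dataset of size $n$ changes. The total variation distance between the complete samples is at most $n\|\sigma\|_1\le\frac14$. Le Cam's two-point inequality [22] gives $\mathcal R\ge c\delta^{\alpha+\beta}$, which has the claimed order.

For $k=t+1$, the two data distributions coincide. This proves the lower bound for $n=\infty$ and the last assertion of the theorem.

**Lower bound $\eta_n$.** Let $f$ range over a small $\gamma$-Hölder ball on $[0,1]^p$.

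- If $n=n_o$, take $\vartheta=0$, $r=1$ and $m_z=f(z)$.
- If $n=n_e$, take $\Lambda$ uniform on $\{-1,1\}$, $r_z=1+f(z)\vartheta$ and $m=c_*\vartheta$.

These coin models belong to $\mathcal M$, and their data reveal $\theta$. In each family, $\mu$ is a fixed multiple of $f$. The only information about $f$ consists of $n$ signs with conditional mean $f(Z)$.

Let $f$ be a sum of order $h^{-p}$ disjoint bumps of width $h=n^{-1/(2\gamma+p)}$ and height $\pm c_*h^\gamma$. Reversing one bump costs Kullback–Leibler divergence at most $Cc_*^2nh^{2\gamma+p}=Cc_*^2$. Assouad's lemma [22] gives $\mathcal R\ge ch^\gamma=c\eta_n$.

**Upper bound, case 1.** We apply Theorem 5. If a choice of $J$ below equals zero, the claimed rate is of constant order and $\hat\mu=0$ suffices.

Choose $\max\{\alpha,\beta,d/2\}<s<1/\tau$ and
$$
J=\big\lfloor c_1\sqrt{t\min\{t,\log n\}}\big\rfloor,\qquad 0<c_1\le c_0 .
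$$
For finite $n$, we have $V\le Cn^{2C_0c_1^2}$. Therefore, when $c_1$ is small enough,
$$
V\eta_nJ^{2s}\le Cn^{2C_0c_1^2}\,\eta_n^{1-s\tau}(\log n)^s\le C .
$$
For $n=\infty$, the left side is zero. Also $\varepsilon_tJ^{2s}\le C$, since $J\le t$. Hence $\lambda\le CJ^{-2s}$, and Theorem 5 bounds the error by $CJ^{-(\alpha+\beta)}$.

For $n=\infty$, the estimator is determined almost everywhere by the data distributions. This also proves the stated bound on the difference between two HDRCs.

**Upper bound, case 2.** If $t\le\eta_n^{-1/(2\beta)}$, case 1 applies. Otherwise $\log t\ge c\log n$. Choose $d/2<s<\beta$ and $J=\lfloor c_1\sqrt{t\log t}\rfloor$. Splitting the sum at $|j|=\sqrt t$ gives, for small $c_1\le c_0$,
$$
V\le C+Ct^{2C_0c_1^2-(s-d/2)}\le C .
$$
Theorem 5 bounds the error by
$$
C(J^{-2\beta}+\eta_n+\varepsilon_t)\le C\{\eta_n+(t\log t)^{-\beta}\}.
$$
Since $\log t\ge c\log n$, the claim follows. ∎

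### A.6 Proof of Theorem 5

Fix $z$ and suppress it from the notation. Let $\varphi=(\omega_j\psi_j)_{|j|\le J}$. Since $s>d/2$, we have $\sum_j\omega_j^2\le C$, and so $|\varphi(\theta)|\le C$. Define
$$
\Gamma=\int\varphi\varphi^\top d\Lambda,\qquad f_e=\int r\varphi\,d\Lambda,\qquad f_o=\int m\varphi\,d\Lambda,
$$
and put $u=(\Gamma+\lambda I)^{-1}f_e$ and $v=(\Gamma+\lambda I)^{-1}f_o$.

**Step 1: moment errors.** Let
$$
\mathcal D=\|\hat\Gamma-\Gamma\|_F+|\hat f_e-f_e|+|\hat f_o-f_o| .
$$
The projection defining $\hat\Gamma$ cannot increase its error, because $\Gamma$ is positive semidefinite.

Condition on all the $Z_i$. By (4) and B7, the mean of each retained summand is within $C(\varepsilon_t+h^\gamma)$ of its target. By (5) and Minkowski's inequality, $|\Phi|$ and $|\Phi'|$ have $L^8$ norm at most $C\sqrt V$. Since $V\ge1$, all three kinds of summand have $L^4$ norm at most $CV$.

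An average of $N_z\ge1$ such independent summands therefore has centered fourth moment at most $CV^4/N_z^2$. The constant is dimension-free, as one sees by expanding the fourth power of the Euclidean norm. An empty average has error at most $C$.

In each dataset, $N_z$ is binomial with mean at least $nh^p/L$. Hence $\mathbb E(1+N_z)^{-2}\le C(nh^p)^{-2}$. Since $h^\gamma=(nh^p)^{-1/2}=\eta_n$, we obtain
$$
(\mathbb E\mathcal D^4)^{1/4}\le C\lambda. \tag{8}
$$
For $n=\infty$, (8) follows directly from (4).

**Step 2: approximation.** For a function $f$, define
$$
\mathcal E(f)^2=\min_w\Big\{\int(f-w^\top\varphi)^2d\Lambda+\lambda|w|^2\Big\}.
$$
The minimizers for $r$ and $m$ are $u$ and $v$.

We use Jackson's theorem [23]. If $\|f\|_{C^\beta}\le L$, then for each $k\ge1$ there is a polynomial $f_k$ of total degree at most $k$ with $\|f-f_k\|_\infty\le Ck^{-\beta}$ on $[-1,1]^d$. For smoothness zero, take $f_k=0$.

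By Parseval's identity, the Chebyshev coefficients of $f_{2^i}-f_{2^{i-1}}$ have Euclidean norm at most $C2^{-i\beta}$. Its coefficients with respect to $\varphi$ thus have norm at most $C2^{i(s-\beta)}$. The coefficients of $f_1$ are bounded. Summing over $2^i\le J$, and using $s\notin\{\alpha,\beta\}$, gives
$$
\mathcal E(r)\le C\big(J^{-\alpha}+\sqrt\lambda J^{(s-\alpha)_+}\big),\qquad
\mathcal E(m)\le C\big(J^{-\beta}+\sqrt\lambda J^{(s-\beta)_+}\big). \tag{9}
$$

**Step 3: product bias.** By (1) and the definitions of $u$ and $v$,
$$
\mu-f_e^\top v=\int(r-u^\top\varphi)(m-v^\top\varphi)\,d\Lambda+\lambda u^\top v .
$$
Cauchy–Schwarz gives $|\mu-f_e^\top v|\le\mathcal E(r)\mathcal E(m)$.

**Step 4: perturbation.** Write $W=\hat\Gamma+\lambda I$, so that $\|W^{-1}\|\le1/\lambda$. Direct expansion gives
$$
\hat\mu=\hat f_e^\top v+u^\top\hat f_o-u^\top Wv+(\hat f_e-Wu)^\top W^{-1}(\hat f_o-Wv).
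$$
The first three terms differ from $f_e^\top v$ by at most $\mathcal D(|u|+|v|+|u||v|)$. Moreover, $|\hat f_e-Wu|\le\mathcal D(1+|u|)$ and $|\hat f_o-Wv|\le\mathcal D(1+|v|)$. Hence
$$
|\hat\mu-f_e^\top v|\le(1+|u|)(1+|v|)\,(\mathcal D+\mathcal D^2/\lambda).
$$
We have $\sqrt\lambda|u|\le\mathcal E(r)$ and $\sqrt\lambda|v|\le\mathcal E(m)$. Combining these with (8) and Step 3,
$$
\big(\mathbb E|\hat\mu-\mu|^2\big)^{1/2}\le C\big(\sqrt\lambda+\mathcal E(r)\big)\big(\sqrt\lambda+\mathcal E(m)\big).
$$
Substituting (9) completes the proof. ∎
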